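\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Amenability and the Threshold for Local Clustering\\ in Labeled Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the labeled block model a small fraction of the cluster labels is revealed.
Kanade, Mossel and Schramm asked when this lets a local algorithm recover the
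clusters, and whether global information is then of any further use. We study
both questions for networks with a geometry: nodes live at the sites of a
regular graph $H$, and edges join nodes at adjacent sites.

Let $d$ be the average degree, $\lambda$ the strength of the signal, and $\rho$
the spectral radius of the random walk on $H$. For every vertex-transitive $H$,
we show that the threshold for local recovery with many clusters is
\[
d\lambda\cdot\max\{\lambda,\rho\}=1.
\]
The threshold for global recovery is $d\lambda=1$ on every finite regular graph.
Consequently, global information helps in some block model over a transitive
geometry if and only if that geometry is nonamenable. This is a converse, for
block models, to a theorem of El Alaoui and Montanari. The impossibility result
holds for every number of clusters, is uniform in the radius of the algorithm,
and does not require $H$ to resemble a tree.
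\end{abstract}

\section{Introduction}

In the sparse stochastic block model, each of $n$ nodes receives a uniform label
from $[k]=\{1,\dots,k\}$. Two nodes are joined with probability $a/n$ if their
labels agree and $b/n$ otherwise. We assume $a>b>0$ and write
\[
d=\frac{a+(k-1)b}{k},\qquad \lambda=\frac{a-b}{a+(k-1)b}.
\]
Decelle et al.~\cite{DKMZ} predicted that the clusters can be recovered
efficiently, better than by chance, exactly above the Kesten--Stigum bound
$d\lambda^2=1$. Efficient recovery above the bound is now a
theorem~\cite{Mas,MNS2,AS}. Below it, recovery is impossible for
$k=2$~\cite{MNS}, but for larger $k$ exhaustive search can still
succeed~\cite{AS,BMNN,CMSW}.

Kanade, Mossel and Schramm~\cite{KMS} studied the model in which each label is
revealed with a small probability $p$. They showed that local algorithms then
succeed above the Kesten--Stigum bound, and even for $d\lambda>1$ if $k$ is large
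as a function of $p$. For two clusters they conjectured that local algorithms
are optimal, and Yu and Polyanskiy~\cite{YP} proved this for the block model. If
$k$ is fixed before $p\to0$, local algorithms stop at the Kesten--Stigum bound,
so for large $k$ they are not optimal (see~\cite{JM,ZMZ,GP}).

\subsection{The labeled block model on a graph of sites}

These results on local algorithms rest on the fact that a neighborhood in the
block model is a tree. In a network with a geometry, links join nodes that are
close in some underlying space, and large neighborhoods may contain many cycles.
We consider the simplest such model. Fix a regular graph $H$, place $N$ nodes at
each of its vertices, which we call \emph{sites}, and allow edges only between
nodes at adjacent sites. The ordinary block model is the case of one site with a
loop. Related models appear in community detection with
locality~\cite{CKST,ABS} and in spatial coupling~\cite{KRU}.

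A \emph{local algorithm} labels a node using the data in a ball of bounded radius
around its site. A \emph{global algorithm} uses all the data. The geometry will
enter through one number, the spectral radius $\rho(H)\in(0,1]$ of the simple
random walk. An infinite connected regular graph has $\rho(H)=1$ if and only if
it is \emph{amenable}, that is, has finite sets whose boundary is an arbitrarily
small fraction of their size~\cite{Kes,Dod}.

\subsection{When does global information help?}

El Alaoui and Montanari~\cite{EM} found that, on graph sequences with an amenable
limit, a small fraction of revealed labels makes local algorithms optimal. They
showed that this fails for group synchronization on random regular graphs, and
asked how general such gaps are. Their example is again locally a tree. Between
lattices and trees lie many other geometries, such as hyperbolic tilings,
products of trees with lattices, and expanders with many short cycles.

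\begin{question}
On a general geometry, when does a vanishing fraction of labels allow a local
algorithm to recover the clusters?
\end{question}

\begin{question}
On which geometries can a global algorithm do better?
\end{question}

The usual tools for impossibility do not answer these questions. Tree recursions
require a tree. Information percolation~\cite{PW,AB} applies to all graphs, but it
bounds global algorithms as well, and so cannot separate the two classes.

\subsection{Our results}

Let $\zeta$ be the survival probability of a branching process with
$\mathrm{Poisson}(d\lambda)$ offspring. We allow an algorithm to output a list of
labels whose length does not depend on $k$, $p$ or $N$. For large $k$ and small
$p$, no such list contains the true label with probability much above $\zeta$
(Proposition~\ref{prop:ceiling}). A list that attains $\zeta$ also gives a single
guess that is correct with probability bounded below, independently of $k$.

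\textbf{Theorem~\ref{thm:local} (Informal version).}
\emph{Let $H$ be vertex-transitive. If $d\lambda\max\{\lambda,\rho(H)\}>1$, then
for every $k$ and every $p>0$, a local algorithm outputs a bounded list that
contains the true label with probability close to $\zeta$.}

\textbf{Theorem~\ref{thm:global} (Informal version).}
\emph{If $d\lambda>1$, a global algorithm achieves this on every finite regular
graph.}

Our main result is that the condition in Theorem~\ref{thm:local} is sharp.

\textbf{Theorem~\ref{thm:lower} (Informal version).}
\emph{Let $H$ be any regular graph and $k\ge2$. If
$d\lambda\max\{\lambda,\rho(H)\}<1$, then for small $p$ no local algorithm, of any
radius, does appreciably better than a random guess.}

In all three statements $N$ is a large constant. In Theorem~\ref{thm:lower} it is
fixed \emph{before} the radius is chosen. The local threshold therefore has three
forms when $k$ is large:

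\begin{center}
\begin{tabular}{lll}
Geometry & Local threshold & Position\\ \hline
$\rho\le\lambda$ & $d=1/\lambda^2$ & the Kesten--Stigum bound\\
$\lambda<\rho<1$ & $d=1/(\lambda\rho)$ & strictly between the other two\\
$\rho=1$ & $d=1/\lambda$ & the global threshold
\end{tabular}
\end{center}

Unlike in the many-cluster theorem of~\cite{KMS}, the number of clusters needed
here does not grow as $p\to0$. The three theorems answer Question~1, and they
give the following answer to Question~2.

\textbf{Corollary~\ref{cor:amenable} (Informal version).}
\emph{Let finite graphs $H_n$ converge locally to a vertex-transitive graph $H$.
Local algorithms are optimal in every labeled block model on $H_n$, for almost
every $p$, if and only if $H$ is amenable. Moreover, global information helps on
every family of regular expanders of fixed degree.}

The amenable direction is due in essence to~\cite{EM}. What is new is the
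converse, together with the exact size of the gap.

The two thresholds have a simple meaning. The edges that carry signal form a
branching random walk on $H$ with mean offspring $d\lambda$. It survives when
$d\lambda>1$, but it survives inside a finite region only when
$d\lambda\rho>1$~\cite{BP}. Amenability has been characterized in a similar
spirit through the Ising model~\cite{JS} and through local coordination
games~\cite{HRT}.

\subsection*{Open Problems}

We do not treat the critical cases or the disassortative model. For a fixed small
$k$ with $\rho>\lambda$, Theorem~\ref{thm:lower} need not be sharp. Does every
nonamenable geometry show a gap already at $k=5$? Our algorithm searches
exhaustively within a ball. Its running time is linear in the number of sites but
exponential in $N$, and we do not expect a polynomial dependence on $N$ below the
Kesten--Stigum bound. Finally, can global information help with two clusters on
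any graph at all?

\section{Model}

\subsection{The Block Model on $H$}

Let $H$ be a $\Delta$-regular graph, finite or infinite. Loops are allowed and
count once. Let $P$ be its adjacency matrix divided by $\Delta$. For a finite set
$S$ of sites, let $\rho(S)$ be the largest eigenvalue of $(P_{xy})_{x,y\in S}$.
Then $\rho(H)=\sup_S\rho(S)$. We write $B_r(x)$ for the ball of radius $r$ in $H$.

Each site $x$ holds a set $V_x$ of $N$ nodes, and $V_S=\bigcup_{x\in S}V_x$. A
\emph{pair} consists of two distinct nodes at adjacent sites. Fix $d>0$ and
$0<\lambda<1$, and put
\[
\omega=\frac{d}{\Delta N},\qquad \theta=d\lambda^2,\qquad
\psi(i,j)=k\one\{i=j\}-1 .
\]
The model is generated as follows.
\begin{enumerate}
\item Each node $u$ receives an independent uniform label $\sigma_u\in[k]$.
\item Each pair $e=uv$ independently becomes an edge, written $Y_e=1$, with
probability $\omega(1+\lambda\psi_e(\sigma))$, where
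$\psi_e(\sigma)=\psi(\sigma_u,\sigma_v)$. This probability is $a/(\Delta N)$ or
$b/(\Delta N)$.
\item Each node is independently placed in the revealed set $R$ with probability
$p$.
\end{enumerate}

\textbf{Cluster Recovery}: The data $\cD_S$ consist of the edges inside $V_S$, the
set $R\cap V_S$, and the labels of that set. For $u\in V_x$ and $x\in S$, let
$\acc_L(S,x)$ be the largest probability with which a list of at most $L$ labels
computed from $\cD_S$ contains $\sigma_u$. An $r$-local algorithm has $S=B_r(x)$,
and a global algorithm on a finite graph has $S=H$.

Throughout, $o(1)$ refers to $N\to\infty$ with the other parameters fixed, and is
uniform in $H$ and $S$. Logarithms are natural, and $\mathsf H$ denotes entropy.

\subsection{Signal Edges and Trees}

We can write $Y_e=\max\{F_e,J_e\}$. The \emph{noise} $J_e$ is Bernoulli with mean
$(1-\lambda)\omega$, independent of everything else. The \emph{signal} $F_e$ is
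zero if the two labels differ, and otherwise is Bernoulli with mean
\[
\alpha=\frac{\lambda k\omega}{1-(1-\lambda)\omega}.
\]
We also write $F$ for the graph of signal edges. Labels are constant on its
components.

We use the standard coupling with a broadcast process (see~\cite{MNS}). For fixed
$\ell$, the depth-$\ell$ neighborhoods of any two nodes in the observed graph are,
up to $o(1)$ in total variation, independent $\mathrm{Poisson}(d)$ Galton--Watson
trees. The site of a child is one $P$-step from the site of its parent. With
probability $\lambda$ the edge is a signal edge and copies the label, and otherwise
the child has a uniform label. When the model is restricted to $S$, individuals
that leave $S$ are deleted.

\section{Recovery with many clusters}

In this section $\zeta(m)$ is the survival probability of a $\mathrm{Poisson}(m)$
branching process, and $\zeta=\zeta(d\lambda)$. The following algorithm attains
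$\acc_L(S,x)$.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\begin{algorithm}\mbox{}\\
\textbf{Input:} the data $\cD_S$, a node $u\in V_S$, a list size $L$.
\begin{enumerate}
\item Compute the posterior law of $\sigma_u$ by summing over the labelings of $V_S$.
\item Output the $L$ most likely labels.
\end{enumerate}
\end{algorithm}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:local}
Let $H$ be connected and vertex-transitive, and let
$d\lambda\max\{\lambda,\rho(H)\}>1$. For every $\epsilon>0$ there is
$L=L(H,d,\lambda,\epsilon)$ with the following property. For every $k\ge2$ and
$p>0$ there are $r$ and $N_0$ such that $\acc_L(B_r(x),x)\ge\zeta-\epsilon$ for all
$N\ge N_0$ and all sites $x$.
\end{theorem}

\begin{theorem}\label{thm:global}
Let $d\lambda>1$. For every $\epsilon>0$ there is $L=L(d,\lambda,\epsilon)$ with
the following property. For every $k\ge2$, $p>0$ and $\Delta$ there is $N_0$ such
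that, for all $N\ge N_0$ and every finite $\Delta$-regular $H$,
\[
\frac1{|H|}\sum_{x\in H}\acc_L(H,x)\ge\zeta-\epsilon .
\]
\end{theorem}

We first describe the idea. An observer who knows which edges are signal edges
knows the label of every large component of $F$, since such a component contains
a revealed node. This extra knowledge amounts to $O(1)$ bits per node, whatever
$k$ is. We reveal the pairs gradually and compare what this observer learns with
what we learn. At some moment our uncertainty about the labels known to the
observer must be $O(1)$ bits, rather than $\log k$. Integrating a derivative of
information in this way is the area method of coding theory~\cite{MMU}.

Fix a finite set $S$, restrict the model to it, and let $n=N|S|$. Let $T$ contain
each pair independently with probability $t$, and set
\[
\cG=(T,Y_T,R,\sigma_R),\qquad \cF=(\cG,F_T,J_T).
\]
For a pair $e=uv$, define $\cG^e$ and $\cF^e$ in the same way from
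$T\setminus\{e\}$. Let
\[
\pi_G=\Pr[\sigma_u=\sigma_v\mid\cG^e],\qquad
\pi_F=\Pr[\sigma_u=\sigma_v\mid\cF^e].
\]
We write $\E_=$ and $\Pr_=$ for conditioning on $\sigma_u=\sigma_v$. In a sum over
sites $x,y$, the pair $e=uv$ has $u\in V_x$ and $v\in V_y$.

\begin{lemma}\label{lem:area}
Let $0<\eta<1$. For large $N$ there is $t\in[1-\eta,1]$ such that
\[
\frac1{|S|}\sum_{x,y\in S}P_{xy}\,
\E_=\Big[\one\{\pi_F=1\}\log\frac1{\pi_G}\Big]\le\frac{7}{\lambda\eta}.
\]
\end{lemma}

\begin{proof}
Let $g(t)=I(\sigma;\cG)$ and $f(t)=I(\sigma;\cF)$. We have
$\sum_e\omega\le dn/2$. Given $\cG$, the value of $(F_e,J_e)$ is known on non-edges
and has three possibilities on edges. Hence $0\le f-g\le dn$, and some
$t\in[1-\eta,1]$ satisfies
\begin{equation}\label{eq:mvt}
\frac{dn}{\eta}\ge g'(t)-f'(t)
=\sum_e\big[I(\sigma;Y_e\mid\cG^e)-I(\sigma;F_e\mid\cF^e)\big].
\end{equation}
Let $\varphi(z)=z\log z$. Expanding the entropy of a Bernoulli variable with small
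mean gives
\begin{align*}
I(\sigma;F_e\mid\cF^e)&=\omega\lambda\,\E_=\log(1/\pi_F)+O(\omega^2),\\
I(\sigma;Y_e\mid\cG^e)&=\omega\big[\E\varphi(1+\lambda\psi_e(\sigma))
-\E\varphi(1-\lambda+\lambda k\pi_G)\big]+O(\omega^2).
\end{align*}
The first expectation in the second line is at least
$\lambda\log k+\varphi(\lambda)+\varphi(1-\lambda)\ge\lambda\log k-1$. By convexity,
the second is at most
$\lambda\E\varphi(k\pi_G)=\lambda\log k-\lambda\E_=\log(1/\pi_G)$. So the term of $e$
in \eqref{eq:mvt} is at least
\[
\omega\big(\lambda\,\E_=\log(\pi_F/\pi_G)-1-o(1)\big).
\]
Next, $\log(\pi_F/\pi_G)\ge\one\{\pi_F=1\}\log(1/\pi_G)-\pi_G/\pi_F$. Since $\cF^e$
determines $\cG^e$, we have $\E_=[\pi_G/\pi_F]\le k\E\pi_G=1$. Therefore
\[
\sum_e\omega\lambda\,\E_=\big[\one\{\pi_F=1\}\log(1/\pi_G)\big]\le 3dn/\eta .
\]
Grouping the pairs by their sites gives the claim.
\end{proof}

To pass from pairs to single nodes we use a form of the pinning
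lemma~\cite{Mon,CKPZ}.

\begin{lemma}\label{lem:pin}
If $p>0$, then $I(\sigma_u;\sigma_v\mid\cG)=o(1)$ for all $u\ne v$, uniformly in $t$.
\end{lemma}

\begin{proof}
By symmetry we may take $v$ uniform among the $N'\ge N-1$ nodes other than $u$ at
its site. Revealing $\sigma_v$ replaces $R$ by $R\cup\{v\}$. The density of the new
law with respect to the old one is the number of revealed nodes among these $N'$,
divided by $pN'$. The two laws are thus within $(pN')^{-1/2}$ in total variation.
Hence
$\mathsf H(\sigma_u\mid\cG)-\mathsf H(\sigma_u\mid\cG,\sigma_v)\le(pN')^{-1/2}\log k$.
\end{proof}

Consider the branching random walk with $\mathrm{Poisson}((1-\eta)d\lambda)$
offspring, started at $x$ and killed outside $S$. Reveal each individual with
probability $p$. Let $\kappa_x$ be the probability that one of the first $\ell$
generations contains a revealed individual. As $\ell\to\infty$, $\kappa_x$ increases
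to a limit that is at least the survival probability.

\begin{proposition}\label{prop:list}
Let $p>0$, let $0<c,\eta<1$ and $L\ge c^{-2}$, and fix $\ell$. Then
\[
\frac1{|S|}\sum_{x,y\in S}P_{xy}\,\kappa_y\big(\kappa_x-\acc_L(S,x)\big)_+
\le\frac{7}{\lambda\eta\log(1/c)}+2c+o(1).
\]
\end{proposition}

\begin{proof}
Take $t$ from Lemma~\ref{lem:area}. Let $\mu_u$ be the law of $\sigma_u$ given $\cG$,
and let $\cL_u=\{i:\mu_u(i)\ge c^2\}$. This list has size at most $L$, and it is
computed from $\cD_S$ and independent randomness. Let $K_u$ be the event that $u$
is joined to $R$ by a path of at most $\ell$ edges of $F\cap T$.

On $K_u\cap K_v\cap\{\sigma_u=\sigma_v\}$ we have $\pi_F=1$, unless $F_e=1$, which has
probability $o(1)$. So by Lemma~\ref{lem:area} and Markov's inequality,
\begin{equation}\label{eq:smallpi}
\frac1{|S|}\sum_{x,y}P_{xy}\Pr\nolimits_=[K_u,K_v,\pi_G<c]
\le\frac7{\lambda\eta\log(1/c)}+o(1).
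\end{equation}
Let $\tilde\pi=\Pr[\sigma_u=\sigma_v\mid\cG]$. Since $\mathsf H(Y_e)=o(1)$, Pinsker's
inequality gives $\E|\tilde\pi-\pi_G|=o(1)$. By Lemma~\ref{lem:pin}, up to an error
that is $o(1)$ in $L^1$,
\[
\Pr[\sigma_u=\sigma_v\notin\cL_u\mid\cG]=\sum_{i\notin\cL_u}\mu_u(i)\mu_v(i)\le c^2 .
\]
Also $\Pr[\tilde\pi\ge c/2]\le2/(kc)$. It follows that
\begin{equation}\label{eq:largepi}
\Pr\nolimits_=[\pi_G\ge c,\ \sigma_u\notin\cL_u]\le 2c+o(1).
\end{equation}
By the tree coupling and Chebyshev's inequality, with probability $1-o(1)$ every
label is carried by at least $(\kappa_y-o(1))N/k$ nodes $v\in V_y$ that satisfy
$K_v$. Averaging over $v$,
\[
\Pr\nolimits_=[K_u,K_v,\sigma_u\notin\cL_u]
\ge\kappa_y\Pr[K_u,\sigma_u\notin\cL_u]-o(1)
\ge\kappa_y(\kappa_x-\acc_L(S,x))_+-o(1).
\]
Combining this with \eqref{eq:smallpi} and \eqref{eq:largepi} finishes the proof.
\end{proof}

In the next two proofs we may assume $\epsilon<\zeta$. We take $\eta$ small enough
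that $\zeta((1-\eta)d\lambda)>\zeta-\epsilon/2$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $S=H$. No individual is killed, so $\kappa_x$ depends on neither $x$ nor $H$.
It exceeds $\zeta-\epsilon/2$ for a suitable $\ell$ depending on $p$. Choose $c$ so
that the bound in Proposition~\ref{prop:list} is at most $\epsilon\zeta/8+o(1)$, and
let $L=\lceil c^{-2}\rceil$. This choice depends only on $d,\lambda,\epsilon$, and the
average of $(\kappa_x-\acc_L(H,x))_+$ is at most $\epsilon/4+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose first that $d\lambda\rho(H)>1$. Decrease $\eta$ so that
$m=(1-\eta)d\lambda$ satisfies $m\rho(H)>1$. Let $z$ be the probability that the
branching random walk with mean $m$ has an infinite line of descent that stays in
some finite set. By transitivity $z$ does not depend on the starting site, so
$z=1-e^{-mz}$. Some ball has $m\rho(B_r(x))>1$, and the walk killed outside it is a
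supercritical multitype branching process. Hence $z>0$, and so $z=\zeta(m)$.

Fix a neighbor $y$ of $x$. Choose $S=B_r(x)$ so large that the walk survives in $S$
with probability above $\zeta-\epsilon/2$, both from $x$ and from $y$. Choose $c$ so
that the bound in Proposition~\ref{prop:list} is at most
$\epsilon\zeta/(8\Delta|S|)+o(1)$. For large $\ell$, the single term $(x,y)$ gives the
theorem.

Suppose now that $\theta>1$. Here we use the classical second moment argument, as
in~\cite{KMS}, and keep track of $k$. On the broadcast tree, let
\[
U_i=\frac1{p(d\lambda)^h}\sum_{v\in R\text{ at depth }h}
\big(\one\{\sigma_v=i\}-1/k\big).
\]
If $i$ is the label of the root, $U_i$ has mean $1-1/k$. Summing over pairs of nodes
according to their last common ancestor gives
\[
\E\sum_iU_i^2\le\sum_{j\ge0}\theta^{-j}+\frac1{p\theta^h}\le C(\theta)
\]
once $p\theta^h\ge1$. By the Paley--Zygmund inequality, the true label has
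$U_i\ge1/4$ with probability bounded below. At most $16\sum_iU_i^2$ labels have this
property. So there are $L_0$ and $c_1>0$, depending only on $\theta$, such that the
$L_0$ largest coordinates contain the true label with probability at least $c_1$.

Apply this rule to the subtree of every node at depth $j$, and take the union of
the lists. For large $j$, with probability at least $\zeta-\epsilon/3$, the number of
these nodes that are joined to the root by signal edges exceeds
$c_1^{-1}\log(3/\epsilon)$. Their subtrees are conditionally independent, so all of
their lists fail with probability at most $\epsilon/3$. The union has size at most
$3L_0d^j/\epsilon$, except with probability $\epsilon/3$. The tree coupling completes
the proof.
\end{proof}

The value $\zeta$ cannot be improved. In particular, since $\zeta=0$ for
$d\lambda\le1$, the condition in Theorem~\ref{thm:global} is sharp.

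\begin{proposition}\label{prop:ceiling}
For every $\epsilon>0$, if $p$ is small and $N$ is large, then
$\acc_L(S,x)\le\zeta+L/k+\epsilon$ for all $H,S,x$ and $L$.
\end{proposition}

\begin{proof}
Let $K$ be the component of $u$ in $F$, and choose $M$ with
$\Pr[|K|>M]\le\zeta+\epsilon/3+o(1)$. Give the algorithm $F$ and all labels outside
$K$. If $|K|\le M$ and $K\cap R=\emptyset$, the posterior probability of label $i$ is
proportional to $(1-\alpha)^{n_i}$. Here $n_i$ counts the pairs that join $K$ to an
outside node with label $i$. With probability $1-o(1)$ the labels are nearly
balanced at all sites within distance $M+1$ of $x$. The $n_i$ then differ by $o(N)$,
and the posterior is uniform up to $o(1)$. It remains to take $p\le\epsilon/(3M)$.
\end{proof}

\section{Impossibility below the local threshold}

\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $\Delta$, $d$, $\lambda$ and $\rho$ with
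$d\lambda\max\{\lambda,\rho\}<1$. For every $\epsilon>0$ there are $p_0>0$ and $N_0$
with the following property. If $p\le p_0$ and $N\ge N_0$, then for every
$\Delta$-regular $H$, every finite $S$ with $\rho(S)\le\rho$, and every $u\in V_S$,
\[
\E\sum_{i\in[k]}\Big|\Pr[\sigma_u=i\mid\cD_S]-\frac1k\Big|\le\epsilon .
\]
\end{theorem}

The difficulty is that $S$ may be arbitrarily large compared with $N$. It then
contains many atypical places where the labels can be recovered, and we must show
that this knowledge does not spread to $u$. A bound on the average over $S$ is not
enough, since most of a nonamenable ball lies near its boundary.

We study the overlap between the true labeling and a posterior sample, site by
site. The two hypotheses play separate roles. The condition $d\lambda\rho<1$ implies
that a region whose boundary has small overlap has small average overlap itself
(Lemma~\ref{lem:peierls}). This is a Peierls estimate, proved by a truncated second
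moment in the tradition of~\cite{BMNN}, and it loses a constant factor. The
condition $d\lambda^2<1$ implies that small overlaps contract
(Lemma~\ref{lem:cavity}). This is a cavity computation in the style of
Talagrand~\cite{Tal}, and it has a quadratic error. We apply the contraction to a
random connected set that favors sites of large overlap. On that set the Peierls
estimate controls the quadratic error.

From now on we work inside $S$. For $A\subseteq S$, $\partial A$ is the set of sites
of $S\setminus A$ adjacent to $A$. Constants written $C$ or hidden in $O(\cdot)$
depend only on $k,\Delta,d,\lambda,\rho$.

Let $\sigma^1=\sigma$, and let $\sigma^2,\sigma^3,\sigma^4$ be independent samples from
the posterior given $\cD_S$. Given $\cD_S$, these four \emph{replicas} are
independent and identically distributed. For $x\in S$ define
\[
m^a_x(i)=\frac1N\sum_{v\in V_x}\psi(\sigma^a_v,i),\qquad
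q^{ab}_x(i,j)=\frac1N\sum_{v\in V_x}\psi(\sigma^a_v,i)\psi(\sigma^b_v,j),
\]
and define $q^{123}_x(i,j,l)$ in the same way with three factors. We write
$q_x=q_x^{12}$. All of these are set to zero outside $S$, and
$(Pq)_x=\sum_yP_{xy}q_y$.

Inner products and norms $|\cdot|$ are taken with respect to the uniform measure on
the indices. A matrix is \emph{centered} if its rows and columns sum to zero, as
those of $q_x$ do. We will use two identities. The first is
$\avg_i\psi(j,i)\psi(j',i)=\psi(j,j')$. The second is that, for centered $h$,
\begin{equation}\label{eq:pairing}
N\langle h,q_x\rangle=\sum_{v\in V_x}h(\sigma^1_v,\sigma^2_v).
\end{equation}
Finally, let $z_e=\lambda(Y_e-\omega)/(1-\omega)$. The likelihood ratio of $Y_e$ under
a labeling $\tau$, relative to $\mathrm{Bernoulli}(\omega)$, is $1+z_e\psi_e(\tau)$.

\subsection{Regions with a quiet boundary}

We begin with a region in isolation. For $A\subseteq S$, let
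$\Lambda_A(\tau)=\prod_{e\subseteq V_A}(1+z_e\psi_e(\tau))$.

\begin{lemma}\label{lem:isolated}
There is $c_0>0$ such that for every $\xi\in(0,1)$ there is $c(\xi)>0$ for which the
following holds for large $N$. Let $A\subseteq S$ be nonempty and $n=N|A|$. There is
an event $\cE$, determined by $\sigma$ and $F$ inside $V_A$, such that
$\Pr[\cE^c]\le e^{-c(\xi)n}$ and
\[
\E\Big[\one_\cE\,\one\Big\{\sum_{x\in A}|m_x(\tau)|^2\le\xi|A|\Big\}\,
\Lambda_A(\tau)\exp\Big(c_0N\sum_{x\in A}|q_x(\sigma,\tau)|^2\Big)\Big]\le e^{C\xi n}.
\]
Here $\tau$ is a uniform labeling of $V_A$, independent of everything else.
\end{lemma}

\begin{proof}
In this proof $F$ is restricted to $V_A$. Fix $\eta>0$ with
$(1+2\eta)d\lambda\max\{\lambda,\rho\}<1$. Call a site \emph{balanced} if each label
occurs there at most $(1+\eta)N/k$ times in $\sigma$. Let $F_1$ be the restriction of
$F$ to the balanced sites, and let $F_0$ be a spanning forest of $F_1$, chosen by a
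fixed rule. Define
\[
\cE=\{|F|\le2dkn,\ |F\setminus F_0|\le\xi n\}.
\]

\emph{Step 1: the signal graph is almost a forest.}
Sites are unbalanced independently, each with probability $e^{-\Omega(N)}$. Chernoff
bounds then show that, outside an event of probability $e^{-c(\xi)n}$, we have
$|F|\le 2dkn$ and $|F\setminus F_1|\le\xi n/2$.

Given $\sigma$, let $M$ be the matrix of edge probabilities of $F_1$. It splits into
one block for each label, so
\[
\|M\|\le\alpha\,\Delta\rho\,(1+\eta)N/k\le(1+2\eta)d\lambda\rho<1,
\qquad \operatorname{tr}M^2\le C|A|.
\]
The expected number of cycles in $F_1$ is at most
$\sum_{j\ge3}\operatorname{tr}M^j\le C|A|=o(n)$. The quantity $|F_1\setminus F_0|$ is at
most the number of cycles, and it changes by at most one when an edge is changed.
Its edge-exposure martingale has total conditional variance at most $Cn$. By
Freedman's inequality~\cite{Fre}, it exceeds $\xi n/2$ with probability at most
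$e^{-c(\xi)n}$.

\emph{Step 2: averaging the noise.}
Given $\sigma$ and $F$, the variables $z_e$ with $e\notin F$ are independent with mean
$-\lambda^2\omega/(1-\omega)$. Moreover,
\[
\sum_{e\subseteq V_A}\psi_e(\tau)
=\frac{\Delta N^2}2\sum_{x,y\in A}P_{xy}\langle m_x(\tau),m_y(\tau)\rangle-O(n).
\]
So on the events in the two indicators, the factors of $\Lambda_A(\tau)$ with
$e\notin F$ have a product with conditional mean at most $e^{C\xi n}$. Each factor with
$e\in F\setminus F_0$ is at most $k$. What remains is
$\prod_{e\in F_0}(1+\lambda\psi_e(\tau))$.

This product is the density of the following law of $\tau$. Keep each edge of $F_1$
with probability $\lambda$, and call the resulting graph on $V_A$ $F'$. Then give
independent uniform labels to the components of $F'\cap F_0$. Writing $\E'$ for this
experiment, it suffices to show that
\begin{equation}\label{eq:subg}
\E'\exp\Big(c_0N\sum_{x\in A}|q_x|^2\Big)\le e^{C\xi n}.
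\end{equation}

\emph{Step 3: the overlap is sub-Gaussian.}
Given $\sigma$, the graph $F'$ has independent edges, and all of its expected degrees
are at most $(1+2\eta)\theta<1$. By comparison with a subcritical branching process,
there is $h_0>0$ such that the component $K$ of any node satisfies
$\E'[|K|e^{h_0|K|}\mid\sigma]\le C$. This remains true after any set of nodes is deleted.

Let $h_x$ be centered matrices with entries bounded by $h_0$, and put
$b_v=\|h_x\|_\infty$ for $v\in V_x$. Given $\sigma,F,F'$, the components $K$ of $F'$
contribute independent mean-zero terms to $N\sum_x\langle h_x,q_x\rangle$, by
\eqref{eq:pairing}. The term of $K$ is bounded by $\sum_{v\in K}b_v$, so its
exponential moment is at most
\[
1+|K|e^{h_0|K|}\sum_{v\in K}b_v^2 .
\]
Expand the product over $K$ as a sum over sets of nodes that lie in distinct
components, and expose those components one at a time. This gives
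\begin{equation}\label{eq:laplace}
\E'\exp\Big(N\sum_x\langle h_x,q_x\rangle\Big)\le\prod_v(1+Cb_v^2)
\le\exp\Big(C_2N\sum_x|h_x|^2\Big).
\end{equation}
Let $\gamma=\min\{h_0/k^2,1/(2C_2)\}$. Fix a $\xi$-net of the centered matrices with
entries bounded by $k^2$. If $\tilde q_x$ is the point of the net nearest to $q_x$,
then
\[
\tfrac\gamma2|q_x|^2\le\gamma\langle\tilde q_x,q_x\rangle-C_2\gamma^2|\tilde q_x|^2+C\xi .
\]
There are $e^{o(n)}$ possible families $(\tilde q_x)_{x\in A}$. Summing
\eqref{eq:laplace} over them, with $h_x=\gamma\tilde q_x$, proves \eqref{eq:subg} with
$c_0=\gamma/2$.
\end{proof}

Let $\delta\in(0,1)$. Call $A$ \emph{bad} for the replicas $a\ne b$ if
$|q_y^{ab}|\le3\delta$ for all $y\in\partial A$, and yet
\[
\sum_{x\in A}\big(|q^{ab}_x|^2+|m^a_x|^2+|m^b_x|^2\big)>C_1\delta^2|A| .
\]

\begin{lemma}\label{lem:peierls}
There is a constant $C_1$, independent of $\delta$, with the following property. For
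every $\delta$ there is $c(\delta)>0$ such that, if $p\le\delta^2/(2\log k)$ and $N$ is
large, each nonempty $A\subseteq S$ is bad with probability at most
$e^{-c(\delta)N|A|}$.
\end{lemma}

\begin{proof}
We may take the two replicas to be $\sigma$ and $\tau=\sigma^2$. Let $n=N|A|$ and
$\xi=\delta^2$. Call the pairs that touch $V_A$, together with the revealed labels in
$V_A$, the \emph{inner data}. Let $\nu$ be the posterior given the remaining
\emph{outer data}. Under $\nu$ the labels of $V_A$ are uniform and independent of the
others.

Let $Q$ be the law of inner data in which the edges are $\mathrm{Bernoulli}(\omega)$
and the revealed values are uniform. Relative to $Q$, the likelihood of a labeling is
\[
\Lambda(\tau)\le k^{|R\cap V_A|}\Lambda_A(\tau)\Lambda_\partial(\tau),
\]
where $\Lambda_\partial$ is the product over the pairs between $A$ and $\partial A$.
The full posterior is $\Lambda\,d\nu/Z$, with $Z=\int\Lambda\,d\nu$. Given the outer
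data, $Z$ is the density of the inner data with respect to $Q$. Hence
$\Pr[Z<e^{-\xi n}]\le e^{-\xi n}$.

Each replica is marginally uniform. So, outside an event of probability
$e^{-c(\delta)n}$, all of the following hold: $Z\ge e^{-\xi n}$,
$k^{|R\cap V_A|}\le e^{\xi n}$, the event $\cE$, and $\sum_{x\in A}|m_x|^2\le\xi|A|$ for
both replicas. The remaining probability that $A$ is bad is at most
\begin{equation}\label{eq:first}
e^{2\xi n}\,\E\int\one_\cE\one_{\mathcal B}\,\Lambda_A(\tau)\Lambda_\partial(\tau)\,d\nu(\tau).
\end{equation}
Here $\mathcal B$ is the event that $|q_y|\le3\delta$ on $\partial A$, that
$\sum_A|m_x(\tau)|^2\le\xi|A|$, and that $\sum_A|q_x|^2\ge(C_1-2)\delta^2|A|$.

Given $\sigma$, the boundary pairs are independent of everything else in
\eqref{eq:first}, and $\E[z_e\mid\sigma]=\lambda^2\omega\psi_e(\sigma)/(1-\omega)$. So on
$\mathcal B$ the conditional mean of $\Lambda_\partial(\tau)$ is at most
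\[
\exp\Big(\frac{\theta N}{1-\omega}\sum_{x\in A,\,y\in\partial A}P_{xy}\langle q_x,q_y\rangle\Big)
\le\exp\Big(3\delta N\sum_{x\in A}|q_x|\Big).
\]
Since $3\delta|q_x|\le c_0|q_x|^2/2+9\delta^2/(2c_0)$, on $\mathcal B$ this is at most
\[
\exp\Big(c_0N\sum_{x\in A}|q_x|^2\Big)
\exp\Big(\delta^2n\Big[\frac9{2c_0}-\frac{c_0(C_1-2)}2\Big]\Big).
\]
By Lemma~\ref{lem:isolated}, \eqref{eq:first} is at most $e^{-\delta^2n}$ when $C_1$ is
large enough.
\end{proof}

\subsection{Small overlaps contract}

Define the quadratic error at a site $y$ by
\[
e_y=\sum_{1\le a<b\le4}|q^{ab}_y|^2+\sum_{a\le4}|m^a_y|^2+|q^{123}_y|^2 .
\]

\begin{lemma}\label{lem:cavity}
Fix $x\in S$ and let $p,\xi\le1/2$. Let $W>0$ and a centered matrix $\Phi$ be functions
of $(q_y)_{y\in S}$, with $|\Phi|\le W$. Suppose that changing the two labels of one
node of $V_x$ changes $W$ and $\Phi$ by at most $\xi W$. Then
\[
\E\langle\Phi,\,q_x-\theta(Pq)_x\rangle
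\le C\,\E\Big[W\Big((Pe)_x+p+\xi+\frac1N\Big)\Big].
\]
\end{lemma}

\begin{proof}
Fix $u\in V_x$. By \eqref{eq:pairing} and symmetry,
$\E\langle\Phi,q_x\rangle=\E\Phi(\sigma^1_u,\sigma^2_u)$. In the rest of the proof we
compute $W$, $\Phi$ and all overlaps with the labels of $u$ replaced by a fixed value.
This costs $C(\xi+1/N)\E W$, and changes $W$ by at most a factor of two. We must then
bound $\E f(\sigma_u^1,\sigma_u^2)$, where
\[
f(i,j)=\Phi(i,j)-\theta\langle\Phi,(Pq)_x\rangle,\qquad |f(i,j)|\le CW .
\]
Let $\nu$ be the posterior of the other labels given all data that do not involve $u$.
Let $\E^-$ denote expectation with the replicas drawn from $\nu$. Let $Q$ make the pairs
at $u$ independent $\mathrm{Bernoulli}(\omega)$, let $D$ be the degree of $u$, and set
\[
\Lambda^a(i)=\prod_v\big(1+z_{uv}\psi(i,\sigma^a_v)\big),\qquad
Z=\int\avg_l\Lambda^3(l)\,d\nu(\sigma^3).
\]
By Bayes' rule,
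\begin{equation}\label{eq:cav}
\E[f(\sigma^1_u,\sigma^2_u)\mid u\notin R]
=\E^-\E_Q\Big[\avg_{i,j}f(i,j)\frac{\Lambda^1(i)\Lambda^2(j)}Z\Big].
\end{equation}
Every $\Lambda^a(i)$ lies between $C^{-1}(1-\lambda)^D$ and $Ck^D$. This has two
consequences. First, the analogue of \eqref{eq:cav} for $u\in R$ is at most
$C\E^-W$. Second, by restricting to the event $\{u\notin R,\ D=0\}$, we get
$\E^-g\le C\E g$ for every nonnegative function $g$ of four replicas that does not
involve $u$. It therefore suffices to bound \eqref{eq:cav} by $C\E^-[W\bar e]$, where
$\bar e$ is the $\nu$-average of $(Pe)_x+1/N$ over $\sigma^3$ and $\sigma^4$.

Write $1/Z=2-Z+(1-Z)^2/Z$. Under $Q$, $z_{uv}$ has mean zero, and its second and third
moments are $\lambda^2\omega$ and $\lambda^3\omega$ up to $O(\omega^2)$. Dropping the
subscript $x$, we get, up to $O(1/N)$,
\begin{align*}
\E_Q\Lambda^1(i)\Lambda^2(j)&=\exp\big(\theta Pq^{12}(i,j)\big),\\
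\E_Q\Lambda^1(i)\Lambda^2(j)\Lambda^3(l)&=\exp\big(\theta Pq^{12}(i,j)+\theta Pq^{13}(i,l)
+\theta Pq^{23}(j,l)+d\lambda^3Pq^{123}(i,j,l)\big).
\end{align*}
The exponents are bounded, and the terms that involve $l$ average to zero over $l$.
Hence
\[
\E_Q\big[\Lambda^1(i)\Lambda^2(j)(2-Z)\big]=1+\theta Pq(i,j)+O(\bar e).
\]
Since $\Phi$ and $Pq$ are centered, $\avg_{i,j}f(i,j)(1+\theta Pq(i,j))=0$. So the
term $2-Z$ contributes $O(\E^-[W\bar e])$ to \eqref{eq:cav}.

For the last term, $\Lambda^1(i)\Lambda^2(j)/Z\le CK^D$ with $K=k^2/(1-\lambda)$.
Tilting $Q$ by $K^D$ has a bounded normalizing constant. It gives a product law $Q'$
with edge probability $K\omega+O(\omega^2)$. Up to $O(1/N)$,
\begin{align*}
\E_{Q'}\Lambda^3(i)&=\exp\big((K-1)d\lambda Pm^3(i)\big),\\
\E_{Q'}\Lambda^3(i)\Lambda^4(j)&=\exp\big((K-1)d\lambda(Pm^3(i)+Pm^4(j))+K\theta Pq^{34}(i,j)\big).
\end{align*}
Both exponents average to zero over the indices. Thus $\E_{Q'}Z$ and $\E_{Q'}Z^2$ are
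both $1+O(\bar e)$, and $\E_Q[K^D(1-Z)^2]=O(\bar e)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $o$ be the site of $u$, and let $\cA$ be the family of connected subsets of $S$ that
contain $o$. It has at most $(e\Delta)^j$ members of size $j$. For $A\in\cA$ let
$A^+=A\cup\partial A$, so that $A^+\in\cA$ and $|A^+|\le(\Delta+1)|A|$.

Let $\delta>0$ be small, let $p\le\delta^2/(2\log k)$, and write $s_x=|q_x|$. Define
\[
\beta=\frac{4(1+\log(2e\Delta))}{(1-\theta)^2\delta},\qquad
W_A=\prod_{x\in A}e^{-\beta\delta}\cosh(\beta s_x),\qquad
\Xi=\sum_{A\in\cA}W_A,\qquad X=\frac1\beta\log\Xi .
\]
The factor of $x$ in $W_A$ lies between $\frac12e^{\beta(s_x-\delta)}$ and
$e^{\beta(s_x-\delta)}$. We write $\Xi^{ab}$ and $X^{ab}$ for the same quantities formed
from the replicas $a,b$.

Let $\tilde\E$ be the expectation over the replicas and a random set $A\in\cA$ given by
\[
\tilde\E g=\frac{\E\sum_AW_A\,g(A)}{\E\Xi}.
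\]
Given the replicas, $A$ has law $\pi(A)=W_A/\Xi$. Our goal is to show that
$\tilde\E X\le0$.

Let $\delta_1=(1+\theta)\delta/2$. Let $\chi$ equal $0$ on $[0,\theta\delta]$, equal $1$
on $[\delta_1,\infty)$, and be linear in between. For each $A\in\cA$ and $x\in A$, apply
Lemma~\ref{lem:cavity} with $W=W_A$ and $\Phi=W_A\chi(s_x)q_x/s_x$. Its hypothesis holds
with $\xi=C/(\delta N)$. Summing over $A$ and $x$ gives
\begin{equation}\label{eq:main}
\tilde\E\sum_{x\in A}\chi(s_x)\big(s_x-\theta(Ps)_x\big)
\le C\,\tilde\E\sum_{y\in A^+}e_y+(C\delta^2+o(1))\,\tilde\E|A| .
\end{equation}

\textbf{The left side.} Let $t_y=(s_y-\delta)_+$. Then $(Ps)_x\le\delta+(Pt)_x$, and
$\sum_{x\in A}(Pt)_x\le\sum_{y\in A^+}t_y$. By checking the ranges $s\le\delta_1$,
$\delta_1\le s\le\delta$ and $s\ge\delta$, one sees that
\[
\chi(s)(s-\theta\delta)\ge\theta(s-\delta)_++(1-\theta)(s-\delta_1).
\]
So the sum on the left of \eqref{eq:main} is at least
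\[
(1-\theta)\sum_{x\in A}(s_x-\delta)+\frac{(1-\theta)^2\delta}2|A|-\sum_{y\in\partial A}t_y .
\]
We now average over $A\sim\pi$. Since $\sum_A(2e\Delta)^{-|A|}\le1$, the entropy of $\pi$
is at most $\log(2e\Delta)\E_\pi|A|$. The identity
$\log\Xi=\E_\pi\log W_A+\mathsf H(\pi)$ then gives
\[
\E_\pi\sum_{x\in A}(s_x-\delta)\ge X-\frac{\log(2e\Delta)}\beta\E_\pi|A| .
\]
For $y\in\partial A$ we have
$\pi(A)t_y\le2\pi(A\cup\{y\})t_ye^{-\beta t_y}\le\pi(A\cup\{y\})/\beta$. Hence
$\E_\pi\sum_{y\in\partial A}t_y\le\E_\pi|A|/\beta$. By the choice of $\beta$, the left
side of \eqref{eq:main} is at least
\begin{equation}\label{eq:left}
(1-\theta)\tilde\E X+\frac{(1-\theta)^2\delta}4\,\tilde\E|A| .
\end{equation}

\textbf{The overlap of three replicas.} Write $\psi^a_{vw}=\psi(\sigma^a_v,\sigma^a_w)$.
Then
\[
|q^{12}_y|^2=\frac1{N^2}\sum_{v,w\in V_y}\psi^1_{vw}\psi^2_{vw},\qquad
|q^{123}_y|^2=\frac1{N^2}\sum_{v,w\in V_y}\psi^1_{vw}\psi^2_{vw}\psi^3_{vw}.
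\]
The function $\cosh(\beta s)$ is a power series in $s^2$ with nonnegative coefficients.
So $W_A\psi^1_{vw}\psi^2_{vw}$ is a nonnegative combination of products
$g(\sigma^1)g(\sigma^2)$, and its mean given $\cD_S$ is nonnegative. The third replica is
conditionally independent of the first two, and $\psi^3_{vw}\le k$. Therefore
\begin{equation}\label{eq:triple}
\E\big[W_A|q_y^{123}|^2\big]\le k\,\E\big[W_A|q_y^{12}|^2\big].
\end{equation}

\textbf{The overlaps of two replicas.} Fix $a\ne b$. Let $M^{ab}$ be the largest size of
a set in $\cA$ that is bad for $a,b$, or zero if there is none. Enlarge $A^+$ by
repeatedly adding adjacent sites with $|q^{ab}_y|>3\delta$, and call the result $\bar A$.
Since $\beta\delta\ge\log2$,
\[
X^{ab}\ge\sum_{y\in\bar A}(|q^{ab}_y|-2\delta)\ge\delta\big(|\bar A|-3|A^+|\big).
\]
All overlaps on $\partial\bar A$ are at most $3\delta$, and each summand in the
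definition of a bad set is at most $k^2$. So, whether or not $\bar A$ is bad,
\begin{align}
\sum_{y\in A^+}\big(|q^{ab}_y|^2+|m^a_y|^2+|m^b_y|^2\big)
&\le C_1\delta^2|\bar A|+k^2M^{ab}\nonumber\\
&\le C_1\delta\big(X^{ab}+3\delta|A^+|\big)+k^2M^{ab}.\label{eq:pairs}
\end{align}
We need the means of $X^{ab}$ and $M^{ab}$ under $\tilde\E$. For every positive function
$g$ of the replicas, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\tilde\E\log(g/\Xi)\le\log(\E g/\E\Xi).
\end{equation}
With $g=\Xi^{ab}$ this says that $\tilde\E X^{ab}\le\tilde\E X$. Next take
$g=\exp(c(\delta)NM^{ab}/2)$. By Lemma~\ref{lem:peierls}, for large $N$,
\[
\E g\le1+\sum_{j\ge1}(e\Delta)^je^{-c(\delta)Nj/2}\le2 .
\]
Since $\Xi\ge W_{\{o\}}\ge e^{-\beta\delta}$, we obtain
\begin{equation}\label{eq:M}
\tilde\E M^{ab}\le\frac{2}{c(\delta)N}\big(\beta\tilde\E X+\beta\delta+1\big).
\end{equation}

\textbf{Conclusion.} Suppose that $\tilde\E X>0$. Insert \eqref{eq:left},
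\eqref{eq:triple}, \eqref{eq:pairs} and \eqref{eq:M} into \eqref{eq:main}, and use
$|A|\ge1$. The result is
\[
(1-\theta)\tilde\E X+\frac{(1-\theta)^2\delta}4\,\tilde\E|A|
\le(C\delta+o(1))\,\tilde\E X+(C\delta^2+o(1))\,\tilde\E|A| .
\]
Here $C$ does not depend on $\delta$, and neither $C$ nor the $o(1)$ terms depend on $S$.
For small $\delta$ and large $N$ this is impossible.

Hence $\tilde\E X\le0$, and \eqref{eq:jensen} with $g=1$ gives $\E\Xi\le1$. Keeping only
the term $A=\{o\}$, we find $\E\cosh(\beta s_o)\le e^{\beta\delta}$, and so
$\E s_o\le2\delta$. Finally, by the Cauchy--Schwarz inequality,
\[
\Big(\E\sum_i\Big|\Pr[\sigma_u=i\mid\cD_S]-\frac1k\Big|\Big)^2
\le\E\psi(\sigma^1_u,\sigma^2_u)=\E\avg_iq_o(i,i)\le\sqrt k\,\E s_o\le2\sqrt k\,\delta .
\]
Taking $\delta\le\epsilon^2/(2\sqrt k)$ proves the theorem. \qed

\appendix
\section{When Global Information Helps}

Let $H_n$ be finite $\Delta$-regular graphs with $|H_n|\to\infty$. For fixed
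$k,d,\lambda,N$ and $p$, define
\[
\mathrm{Glob}=\liminf_n\avg_{x\in H_n}\acc_1(H_n,x),\qquad
\mathrm{Loc}=\sup_r\limsup_n\avg_{x\in H_n}\acc_1(B_r(x),x).
\]
We say that $H_n$ \emph{converges locally} to a vertex-transitive graph $H$ if, for every
$r$, the fraction of sites whose $r$-ball is isomorphic to that of $H$ tends to one.

\begin{corollary}\label{cor:amenable}
Let $H_n$ converge locally to an infinite connected vertex-transitive graph $H$.
\begin{enumerate}
\item If $H$ is amenable, then for all $k,d,\lambda,N$ we have
$\mathrm{Loc}=\mathrm{Glob}$ for all but countably many $p$.
\item If $H$ is nonamenable, then there are $k,d,\lambda,N$ and an interval of values of
$p$ for which $\mathrm{Loc}\le2/k$ and $\mathrm{Glob}\ge3/k$.
\end{enumerate}
The conclusion of the second part also holds, without any convergence assumption, if the
second eigenvalue of the random walk on $H_n$ is bounded away from one.
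\end{corollary}

\begin{proof}
We begin with the second part. Let $\rho=\rho(H)<1$. In the case of expanders, let
$\gamma\in(0,1)$ bound the second eigenvalue. Then $\rho(S)\le\gamma+|S|/|H_n|$, and we
let $\rho=(1+\gamma)/2$. In both cases, for each fixed $r$, all but a vanishing fraction
of the sites satisfy $\rho(B_r(x))\le\rho$.

Choose $\lambda\le\rho$ and $d$ with $1<d\lambda<1/\rho$. Take $L$ from
Theorem~\ref{thm:global} with $\epsilon=\zeta/2$, and then take $k\ge6L/\zeta$. Take $p_0$
from Theorem~\ref{thm:lower} with $\epsilon=1/k$. Let $N$ be large enough for
Theorem~\ref{thm:lower}, and for Theorem~\ref{thm:global} at $p_0/2$. Accuracy is
increasing in $p$, so for all $p\in[p_0/2,p_0]$, guessing a uniform element of the list
gives $\mathrm{Glob}\ge\zeta/(2L)\ge3/k$. For the same $p$ we have $\mathrm{Loc}\le2/k$.

The first part follows the approach of~\cite{EM}, and we include a short proof for
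completeness. In the model on $H$, let $h^{\mathrm f}_S(p)$ be the entropy of $\sigma_u$
given $\cD_S$, with $u$ itself unrevealed. Let $h^{\mathrm w}_S(p)$ be the same entropy
when all edges, and all labels outside $V_S$, are given as well. As $S$ increases to $H$,
the first quantity decreases to a limit $h^{\mathrm f}(p)$, and the second increases to a
limit $h^{\mathrm w}(p)\le h^{\mathrm f}(p)$. By transitivity, the limits do not depend
on $u$.

Apply the chain rule to the labels of $V_S$, in the order given by independent uniform
times. Writing $Y_S$ for the edges inside $V_S$, we get
\[
N|S|\int_0^1(h^{\mathrm f}-h^{\mathrm w})\,dp
\le\mathsf H(\sigma_{V_S}\mid Y_S)-\mathsf H(\sigma_{V_S}\mid Y,\sigma_{V\setminus V_S}).
\]
The right side is at most $\log2$ times the number of pairs that leave $V_S$. By
amenability this number can be made an arbitrarily small multiple of $|S|$. So
$h^{\mathrm f}=h^{\mathrm w}$ almost everywhere. Both functions are monotone, so they
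agree outside a countable set.

Fix $p$ where they agree. If the $(r+1)$-ball at a site of $H_n$ is that of $H$, then the
data outside the $r$-ball carry at most
$h^{\mathrm f}_{B_r}(p)-h^{\mathrm w}_{B_r}(p)$ additional information about $\sigma_u$.
This tends to zero with $r$, and Pinsker's inequality gives
$\mathrm{Loc}=\mathrm{Glob}$.
\end{proof}

\end{document}
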